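# The Price of Convexity in Multivalid Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** One convex quantile regression gives group conditional coverage on $k$ intersecting groups. We ask whether a suitable convex constraint or penalty can make the same regression *multivalid*, so that coverage also holds conditional on the threshold, whatever the distribution of the scores. It can, and the cost depends on whether the penalty is symmetric.

We construct an asymmetric convex class over which every near-minimizer of pinball loss is $\varepsilon$-multivalid. It can be fitted from $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\log k$ examples. Conversely, for $k\ge1/\varepsilon$, every convex penalty with this guarantee needs $2^{\Omega(1/\varepsilon)}\log k$ examples. Symmetric penalties, which include all linear feature expansions, kernel norms and lasso penalties, need $2^{0.99k}$ examples already at a constant $\varepsilon$. Both lower bounds hold when the groups are independent fair bits and the penalty is designed with this knowledge.

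## 1 Introduction

Fix a distribution over features $x\in\mathcal X$ and labels $y$, and a non-conformity score $s(x,y)\in[0,1]$. A threshold function $f$ defines prediction sets $\{y:s(x,y)\le f(x)\}$. Given a target level $q$ and a collection $\mathcal G$ of $k$ groups, these sets have *group conditional* coverage if they contain the label with probability $q$ within each group. They are *multivalid* if this stays true after also conditioning on the value of $f(x)$.

Jung, Noarov, Ramalingam and Roth [10] give one algorithm for each goal. `BatchGCP` obtains group conditional coverage by minimizing pinball loss over the span of the group indicators. `BatchMVP` obtains multivalid coverage by repeatedly repairing the level sets of its current model. In their synthetic experiments, `BatchGCP` is almost as well threshold calibrated as `BatchMVP`, although their analysis does not predict this. That suggests a question:

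> Can `BatchGCP` be given more features, a constraint, or a regularizer so that its solution is always multivalid? How much data does the resulting regression need?

All these modifications minimize pinball loss plus a convex penalty $\Omega(f)$, which may take the value $+\infty$. We let $\Omega$ depend on the groups and on the distribution of the features. We then require it to work for every Lipschitz conditional distribution of the scores.

### 1.1 Our Results

We measure multivalidity with Lipschitz tests of the threshold, so that our lower bounds do not rest on tiny level sets. Lemma 2.1 relates this to the measure in [10].

**One regression suffices: `ChainQR`.** We build a polytope of threshold functions from unlabeled examples and random bits. Every near-minimizer of pinball loss over it is $\varepsilon$-multivalid, for all Lipschitz score distributions and all levels $q$ at once (Theorem 3.1). Fitting it takes $2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\log k$ examples (Theorem 4.1). The linear program is far too large for practical use.

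**Exponential dependence on accuracy is necessary.** On the uniform cube $\{0,1\}^k$, every convex penalty with $\varepsilon$-multivalid solutions needs $2^{\Omega(\min(k,1/\varepsilon))}\log k$ examples (Theorem 5.1). For $k\ge 1/\varepsilon$, this matches `ChainQR` up to a logarithm in the exponent, which we do not know how to remove. By comparison, `BatchMVP` needs only $\mathrm{poly}(1/\varepsilon)\log k$ examples.

**Symmetric penalties need almost $2^k$ examples.** For every $\beta>0$ there is a constant accuracy at which symmetric penalties need $2^{(1-\beta)k}$ examples (Theorem 5.2). This is nearly the cost of calibrating separately on all $2^k$ intersections. In particular, `BatchGCP` with any $2^{0.99k}$ features has constant threshold calibration error for some score distribution (Corollary 5.1).

Thus, at a fixed accuracy, dropping symmetry changes the dependence on $k$ from exponential to logarithmic.

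### 1.2 Additional Related Work

The closest work is that of Błasiok, Gopalan, Hu, Kalai and Nakkiran [2] on mean multicalibration. For a hierarchy of classes closed under updates, they show that loss minimization is multicalibrated at all but a few "unlucky" levels, which depend on the distribution. They remove the exceptions with a penalty on network size, which is not convex in the predictor. We borrow the idea of a hierarchy. Our results give a single convex class with no unlucky score distribution, and show that a symmetric one cannot be learned efficiently.

Błasiok, Gopalan, Hu and Nakkiran [3] relate smooth calibration [11, 7] to the gain from Lipschitz post-processing. The last step of our upper bound is their argument, applied to pinball loss. Isotonic regression [4, 9] is the classical convex regression that is calibrated because its class is closed under monotone maps. Our class has an approximate form of this closure. Gibbs, Cherian and Candès [6] develop conformal quantile regression over general linear classes and kernel spaces; the underlying penalties are symmetric.

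For unrestricted learners, the optimal rates are polynomial, both for multicalibration (including quantiles with bounded densities) [5] and for calibrated multiaccuracy [12]. Our separate treatment of frequent feature values, with fixed random seeds on the others, follows Noarov and Roth [13].

Our lower bounds use families of Boolean functions that are approximately closed under gates, as in Razborov's method of approximations [14]. Amplifying unpredictability by exclusive-or is Yao's idea [15].

## 2 Preliminaries

The domain $\mathcal X$ is finite, and our upper bounds do not depend on its size. Groups are functions $g:\mathcal X\to\{0,1\}$, and $\mathcal G^+=\mathcal G\cup\{1\}$. Fix $q\in(0,1)$ and $\varepsilon\in(0,1/2]$, and let $\kappa=\min(q,1-q)$. Constants $c,C>0$ depend only on $q$.

A score distribution $\mathcal S$ consists of a feature marginal $P$ and continuous conditional CDFs $F_x$ of scores in $[0,1]$. It is *$\rho$-Lipschitz* if every $F_x$ is. We write $\langle f,f'\rangle=\mathbb E_P[ff']$, and take norms with respect to $P$.

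For $f:\mathcal X\to\mathbb R$, let $\bar f$ be $f$ clipped to $[0,1]$. Its coverage residual is $r_f(x)=F_x(f(x))-q$. The pinball loss is
$$PB(f)=\mathbb E\big[q(s-f(x))_++(1-q)(f(x)-s)_+\big].$$
Its gradient is $r_f$, so for $\rho$-Lipschitz $\mathcal S$,
$$\langle r_f,f'-f\rangle\le PB(f')-PB(f)\le\langle r_f,f'-f\rangle+\tfrac\rho2\|f'-f\|_2^2.\tag{1}$$

**Definition 2.1.** A *test* is a 1-Lipschitz function $\tau:[0,1]\to[-1,1]$. We call $f$ *$\varepsilon$-multivalid* if
$$|\langle r_f,\;g\cdot\tau(\bar f)\rangle|\le\varepsilon\quad\text{for all }g\in\mathcal G^+\text{ and all tests }\tau.$$
It is *weakly $\varepsilon$-multivalid* if this holds whenever $g=1$ or $\tau=1$.

The weak notion asks for threshold calibration and group conditional coverage separately. For a possibly randomized rule $\tilde f$ with finitely many values in $[0,1]$, the error that [10] bounds on group $g$ is
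$$\alpha_g(\tilde f)=\sum_v\Pr[g=1,\tilde f=v]\,\big(\Pr[s\le v\mid g=1,\tilde f=v]-q\big)^2 .$$

**Lemma 2.1.** *Let $\mathcal S$ be $\rho$-Lipschitz.*

1. *If $|\tilde f-\bar f|\le w$ always, then $|\langle r_f,g\tau(\bar f)\rangle|\le\sqrt{\alpha_g(\tilde f)}+(\rho+1)w$ for every test $\tau$.*
2. *If $f$ is $\varepsilon$-multivalid and $\tilde f$ is the unbiased random rounding of $\bar f$ to adjacent multiples of $1/m$, then $\alpha_g(\tilde f)\le\rho/m+2m\varepsilon$ for all $g\in\mathcal G^+$.*

**Definition 2.2.** A *penalty* is a convex function $\Omega:\mathbb R^{\mathcal X}\to[0,\infty]$ with $\Omega(0)=0$. It is *symmetric* if there is a constant $a\in[0,1]$ with $\Omega(a-f)=\Omega(f)$ for all $f$.

It is *(weakly) $\varepsilon$-multivalid for $P$* if, for every 8-Lipschitz $\mathcal S$ with marginal $P$, some minimizer of $PB+\Omega$ is (weakly) $\varepsilon$-multivalid.

A convex class containing $0$ corresponds to the penalty that is $0$ on the class and $\infty$ off it. `BatchGCP`, started from the zero model, is the case of the class $\mathrm{span}(\mathcal G)$.

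**Definition 2.3.** The *sample complexity* $n(\Omega,P)$ is the least $n$ for which some estimator $\hat f$, given $n$ i.i.d. examples, satisfies
$$\mathbb E[PB(\hat f)]\le\inf_f\,\{PB(f)+\Omega(f)\}+\kappa/2000$$
for every 8-Lipschitz $\mathcal S$ with marginal $P$.

This asks less than solving the regression to constant accuracy. The estimator knows $P$, may output any function, and does not pay the penalty.

## 3 Algorithm

### 3.1 Algorithmic Preliminaries

Proofs are given in the Appendix. A minimizer over a convex class is multivalid if the class is nearly closed under the updates $f\mapsto f+g\tau(\bar f)$. Each update increases the complexity of $f$, so we need a way to remove complexity while changing few predictions.

We give each point a random complexity budget, and require predictions to increase with the budget. Lowering every budget by one then changes little. Each update is nondecreasing in $f$, so it preserves this requirement.

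Set $J=\lceil42/\varepsilon\rceil$ and $N=J^2$. Let $\mathcal B_0$ contain only the zero function. For $1\le j\le J$, let $\mathcal B_j$ consist of all functions
$$x\mapsto\mathbf 1\Big[\sum_{i=1}^Nb^i(x)\ge t_{g(x)}\Big],\qquad b^i\in\mathcal B_{j-1},\quad g\in\mathcal G^+,\quad t_0,t_1\in\{0,\dots,N+1\}.$$

**Definition 3.1.** A *chain* is a sequence $b=(b_0,\dots,b_J)$ with $b_j\in\mathcal B_j$ and $b_0\le b_1\le\dots\le b_J$ pointwise.

Since $|\mathcal B_j|\le(k+1)(N+2)^2|\mathcal B_{j-1}|^N$, there are at most $e^\Lambda$ chains, where
$$\Lambda=JN^J\ln\big((k+1)(N+2)^2\big).$$

Given a set $Z\subseteq\mathcal X$ and budgets $j:\mathcal X\to\{1,\dots,J\}$, define the class
$$\mathcal F=\Big\{3\varphi-1\;:\;\varphi\in[0,1]^{\mathcal X},\ \text{and for some random chain }b,\ \ \varphi(x)=\mathbb E[b_{j(x)}(x)]\ \text{ for all }x\notin Z\Big\}.$$
This is a polytope in $[-1,2]^{\mathcal X}$ with at most $e^\Lambda2^{|Z|}$ vertices. It contains $0$.

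Call $(Z,j)$ *good for $P$* if every chain satisfies
$$P\big[x\notin Z,\ b_{j(x)}(x)\ne b_{j(x)-1}(x)\big]\le3/J.\tag{2}$$

**Lemma 3.1.** *Let $\delta\in(0,1)$ and $n_0=\lceil J^2(\Lambda+\ln(3/\delta))\ln(3J/\delta)\rceil$. Let $Z$ be the set of values in $n_0$ draws from $P$, and let the budgets $j(x)$ be independent and uniform. Then $(Z,j)$ is good with probability at least $1-2\delta/3$.*

**Lemma 3.2.** *Suppose $(Z,j)$ is good. Let $f\in\mathcal F$ and $g\in\mathcal G^+$, let $\tau$ be a test, and let $f^\tau$ be $f+g\tau(\bar f)$ clipped to $[-1,2]$. Then some $f'\in\mathcal F$ has $\|f'-f^\tau\|_1\le\varepsilon/2$.*

### 3.2 `ChainQR`: Obtaining Multivalid Coverage from One Regression

> **Algorithm 1: `ChainQR`**
> 1. Draw $Z$ and $j$ as in Lemma 3.1, without looking at any scores.
> 2. Output a minimizer of pinball loss over $\mathcal F$.

**Theorem 3.1.** *Suppose $(Z,j)$ is good for $P$. For every $q$ and every $\rho$-Lipschitz $\mathcal S$ with marginal $P$, each $f\in\mathcal F$ with*
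$$PB(f)\le\min_{\mathcal F}PB+\frac{\varepsilon^2}{72\rho}$$
*is $\varepsilon$-multivalid.*

The score distribution here may be chosen after seeing $Z$ and $j$.

## 4 Out of Sample Generalization

Theorem 3.1 covers all near-minimizers, so uniform convergence of the loss is enough for generalization.

**Theorem 4.1.** *Let $\mathcal S$ be $\rho$-Lipschitz. Run step 2 of `ChainQR` on the empirical distribution of $n\ge C\rho^2\varepsilon^{-4}n_0$ fresh examples. With probability at least $1-\delta$, the output is $\varepsilon$-multivalid on $\mathcal S$. In total,*
$$\rho^2\,2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\log(2k)\log^2(2/\delta)$$
*examples suffice. Moreover, every $P$ has an $\varepsilon$-multivalid penalty with $n(\Omega,P)\le C\,2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\log(2k)$.*

## 5 Lower Bounds

From now on, $\mathcal X=\{0,1\}^k$, the marginal $P$ is uniform, and the groups are the coordinates.

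### 5.1 Closure Under Monotone Gates

Let $\Omega$ be weakly $\varepsilon$-multivalid for $P$. For each 8-Lipschitz $\mathcal S$ with marginal $P$, fix a weakly $\varepsilon$-multivalid minimizer $f_{\mathcal S}$, with residual $r_{\mathcal S}$.

Let $K\subseteq[0,1]^{\mathcal X}$ be the closed convex hull of all the $\bar f_{\mathcal S}$, together with $g$ and $1-g$ for $g\in\mathcal G^+$. If $\Omega$ is symmetric, include all the $1-\bar f_{\mathcal S}$ as well, so that $1-K=K$. Write $\mathrm{dist}(h,K)=\min_{f\in K}\|h-f\|_1$ and $C_0=3+1/\kappa$.

**Lemma 5.1.** *For every such $\mathcal S$, every $f\in K$, and every $h:\mathcal X\to[0,1]$,*
$$\langle r_{\mathcal S},f\rangle\ge-C_0\varepsilon,\qquad \min(PB+\Omega)\le PB(h)+C_0\varepsilon+\mathrm{dist}(h,K).$$

So the regression competes with every function near $K$. The next lemma produces many such functions. A *gate* is a $C^2$ map $\sigma:[0,1]\to[1/8,7/8]$ with $\sigma'>0$.

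**Lemma 5.2.** *For every gate $\sigma$ there is a constant $C_\sigma$, depending only on $\sigma$ and $q$, such that $\mathrm{dist}(\sigma(f),K)\le C_\sigma\varepsilon$ for all $f\in K$.*

### 5.2 Arbitrary Penalties

**Theorem 5.1.** *Let $k\ge8$ and $\varepsilon\le c$. Every weakly $\varepsilon$-multivalid penalty for $P$ satisfies*
$$n(\Omega,P)\ge c\,2^{c\min(k,1/\varepsilon)}\ln k .$$

The proof uses gates to build random decision trees near $K$. The expected error grows with the depth of the tree, while the cost of learning grows with its number of leaves.

### 5.3 Symmetric Penalties

**Theorem 5.2.** *For every $\beta\in(0,1)$ there are $\varepsilon_0>0$ and $k_0$, depending only on $\beta$ and $q$, with the following property. If $k\ge k_0$, every symmetric, weakly $\varepsilon_0$-multivalid penalty for $P$ satisfies*
$$n(\Omega,P)\ge2^{(1-\beta)k}.$$

The zero penalty is symmetric, is exactly multivalid, and has sample complexity $O(2^k)$. So the exponent is sharp as $\varepsilon_0\to0$.

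Adding up gate errors cannot prove this theorem, because the sum reaches one after about $1/\varepsilon$ layers. Instead we use the following fact, in which $\eta$ does not depend on $k$.

**Lemma 5.3 (Approximate Boolean algebras are large).** *For every $\beta\in(0,1)$ there are $\eta>0$ and $k_0$ such that the following holds for $k\ge k_0$. Let $\mathcal A$ be a set of Boolean functions on $\{0,1\}^k$ that contains the constants and the coordinates and is closed under negation. Suppose that the AND of any two members differs from some member on at most an $\eta$ fraction of points.*

*Then there is a random $b\in\mathcal A$ such that every random Boolean function $\hat b$ with mutual information $I(\hat b;b)\le2^{(1-\beta)k}$ bits has $\mathbb E\|\hat b-b\|_1\ge1/20$.*

The distribution of $b$ is a fixed point of a random gate. At a fixed point, the same half of the cube has small error at every depth. On that half, exclusive-or restores the entropy that the errors destroy.

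**Corollary 5.1.** *There is $\varepsilon_0>0$ such that the following holds for all large $k$. Let $\mathcal H\supseteq\mathcal G^+$ be a linear space of dimension at most $2^{0.99k}$. Then for some 8-Lipschitz $\mathcal S$ with uniform marginal, every pinball minimizer $f$ over $\mathcal H$ has $|\langle r_f,\tau(\bar f)\rangle|>\varepsilon_0$ for some test $\tau$.*

By Lemma 2.1, any rounding of $\bar f$ that moves thresholds by at most $\varepsilon_0/18$ has quantile calibration error at least $\varepsilon_0^2/4$ in the sense of [10].

**Remark 5.1.** These lower bounds concern the population solution of one regression, which is also how [10] states `BatchGCP`. They do not cover choosing the penalty from the scores, or recalibrating the solution afterwards.

## A Missing Details from Section 2

**Proof of Lemma 2.1.** For the first part, replacing $\bar f$ by $\tilde f$ changes the residual by at most $\rho w$ and the test by at most $w$. Both are bounded by one in absolute value. Conditioning on $\tilde f$ and applying Cauchy–Schwarz gives
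$$|\mathbb E[g\,\tau(\tilde f)(F_x(\tilde f)-q)]|\le\sqrt{\alpha_g(\tilde f)}.$$

For the second part, let $\pi_v(u)$ be the probability that $u$ rounds to $v$. Coverage errors are at most one in absolute value, so
$$\alpha_g(\tilde f)\le\sum_v\big|\mathbb E[g\,\pi_v(\bar f)(F_x(v)-q)]\big|\le\frac\rho m+\sum_v|\langle r_f,g\,\pi_v(\bar f)\rangle| .$$
For any choice of signs, $\sum_v\pm\pi_v$ is $2m$-Lipschitz and bounded by one. Hence the last sum is at most $2m\varepsilon$. ∎

## B Missing Details from Section 3

**Proof of Lemma 3.1.** Call $x$ *heavy* if $P(x)>p$, where $1/p=J^2(\Lambda+\ln(3/\delta))$. The expected mass of heavy points outside $Z$ is at most $e^{-n_0p}\le\delta/(3J)$. By Markov's inequality, this mass is at most $1/J$ except with probability $\delta/3$.

Fix a chain $b$. At each $x$, the sequence $b_0(x),\dots,b_J(x)$ changes value at most once. So the events $b_{j(x)}(x)\ne b_{j(x)-1}(x)$ have probability at most $1/J$, and they are independent across $x$.

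The points that are not heavy satisfy $\sum P(x)^2\le p$. By Hoeffding's inequality, the mass of those at which the event occurs exceeds $2/J$ with probability at most
$$\exp\big(-2/(J^2p)\big)\le e^{-\Lambda}\delta/3.$$
A union bound over chains gives (2). ∎

**Proof of Lemma 3.2.** Write $f=3\varphi-1$, with $\varphi$ represented by a random chain $b$. The map $v\mapsto v+\tau(\bar v)$ is nondecreasing and 2-Lipschitz. Therefore
$$f^\tau(x)=3\psi_{g(x)}(\varphi(x))-1$$
for two nondecreasing 2-Lipschitz maps $\psi_0,\psi_1:[0,1]\to[0,1]$.

Draw independent copies $b^1,\dots,b^N$ of $b$ and an independent uniform $\theta\in[0,1]$. Put $b'_0=0$, and for $j\ge1$ put
$$b'_j(x)=\mathbf 1\Big[\psi_{g(x)}\Big(\frac1N\sum_ib^i_{j-1}(x)\Big)>\theta\Big].$$
Since $\psi_0$ and $\psi_1$ are nondecreasing, $b'_j$ belongs to $\mathcal B_j$ and is nondecreasing in $j$. So $b'$ is a random chain.

Let $\varphi'(x)=\mathbb E[b'_{j(x)}(x)]$ off $Z$, and let $\varphi'(x)=\psi_{g(x)}(\varphi(x))$ on $Z$. Then $f'=3\varphi'-1$ belongs to $\mathcal F$.

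An average of $N$ independent bits has standard deviation at most $1/(2J)$. Hence, for $x\notin Z$,
$$|\varphi'(x)-\psi_{g(x)}(\varphi(x))|\le2\Big(\frac1{2J}+\mathbb E\big[b_{j(x)}(x)-b_{j(x)-1}(x)\big]\Big).$$
Averaging over $x$ and using (2) gives $\|f'-f^\tau\|_1\le21/J\le\varepsilon/2$. ∎

**Proof of Theorem 3.1.** Fix $g$ and $\tau$, and take $f'$ from Lemma 3.2. Let $t=\varepsilon/(18\rho)$, which is less than one because $\rho\ge1$. The function $f+t(f'-f)$ belongs to $\mathcal F$, so (1) gives
$$-\frac{\varepsilon^2}{72\rho}\le t\langle r_f,f'-f\rangle+\frac{9\rho t^2}2 .$$
Thus $\langle r_f,f'-f\rangle\ge-\varepsilon/2$. Since $|r_f|\le1$, we get $\langle r_f,f^\tau-f\rangle\ge-\varepsilon$.

Clipping at $2$ occurs only where $f>1$, and there $r_f>0$. Clipping at $-1$ occurs only where $f<0$, and there $r_f<0$. So $r_f\,g\tau(\bar f)\ge r_f(f^\tau-f)$ pointwise, which gives $\langle r_f,g\tau(\bar f)\rangle\ge-\varepsilon$. Apply the same argument to $-\tau$. ∎

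## C Missing Details from Section 4

**Proof of Theorem 4.1.** We use the standard Rademacher bound [1]. Consider a bounded 1-Lipschitz loss and the convex hull of $M$ uniformly bounded functions. An empirical minimizer has excess risk $O(\sqrt{(\ln M+\ln(3/\delta))/n})$ with probability $1-\delta/3$, and $O(\sqrt{\ln(2M)/n})$ in expectation.

Here $\ln M\le\Lambda+n_0$ and $\Lambda+\ln(3/\delta)\le n_0$. The excess pinball loss is therefore $O(\sqrt{n_0/n})$, which is at most $\varepsilon^2/(72\rho)$ for the stated $n$. Lemma 3.1 and Theorem 3.1 give the first claim. The total follows from $\Lambda=2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}\log(2k)$.

For the last claim, take $\delta=1/2$, fix a good pair with $|Z|\le n_0$, and use the penalty of the class $\mathcal F$. It is $\varepsilon$-multivalid by Theorem 3.1. The bound in expectation gives $n(\Omega,P)\le Cn_0$. ∎

## D Missing Details from Section 5

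### D.1 Missing Details from Section 5.1

**Proof of Lemma 5.1.** Write $r=r_{\mathcal S}$. First-order optimality gives, for every $f$,
$$\Omega(f_{\mathcal S})+\langle r,f_{\mathcal S}\rangle\le\Omega(f)+\langle r,f\rangle.\tag{3}$$
The residual equals $1-q$ where $f_{\mathcal S}>1$, and $-q$ where $f_{\mathcal S}<0$. Together with the test $\tau(v)=v$, this gives
$$\langle r,f_{\mathcal S}\rangle\ge-\varepsilon+\kappa\|f_{\mathcal S}-\bar f_{\mathcal S}\|_1 .$$
Substitute this into (3), first with $f=0$ and then with general $f$:
$$\Omega(f_{\mathcal S})+\kappa\|f_{\mathcal S}-\bar f_{\mathcal S}\|_1\le\varepsilon,\qquad\langle r,f\rangle\ge-\varepsilon-\Omega(f).$$

For any other $\mathcal S'$, these bounds give $\langle r,\bar f_{\mathcal S'}\rangle\ge-2\varepsilon-\varepsilon/\kappa$. In the symmetric case, applying them to $a-f_{\mathcal S'}$ and using $|\langle r,1\rangle|\le\varepsilon$ gives $\langle r,1-\bar f_{\mathcal S'}\rangle\ge-3\varepsilon-\varepsilon/\kappa$. Weak multivalidity bounds $\langle r,g\rangle$ and $\langle r,1-g\rangle$ below by $-2\varepsilon$. This proves the first claim.

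By (1), and by (3) with $f=0$,
$$PB(f_{\mathcal S})+\Omega(f_{\mathcal S})\le PB(h)+\langle r,f_{\mathcal S}-h\rangle+\Omega(f_{\mathcal S})\le PB(h)-\langle r,h\rangle .$$
The second claim now follows from the first and $|r|\le1$. ∎

**Proof of Lemma 5.2.** Extend $\sigma^{-1}$ to a $C^2$ function $\tau$ on $[0,1]$ with positive derivative. Let $B\ge2$ bound $|\tau|$, $\tau'$, $1/\tau'$ and $|\tau''|$. Put $h=\sigma(f)$, so that $\tau(h)=f$.

Fix $\xi\in[-1,1]^{\mathcal X}$ and set $\zeta=\kappa\xi/(B^3\tau'(h))$. Then $|\zeta|\le\kappa/B^2$. Define $\mathcal S$ by letting $F_x$ interpolate linearly through
$$(0,0),\qquad(h(x),\,q+\zeta(x)),\qquad(1,1).$$
All slopes lie in $[\kappa/2,8]$. With $u=\bar f_{\mathcal S}$, we therefore have $r_{\mathcal S}=\zeta+w(u-h)$ for a function $w\ge\kappa/2$. By Taylor's theorem, pointwise,
$$r_{\mathcal S}\,(\tau(u)-f)\ \ge\ \zeta\tau'(h)(u-h)-\frac{B|\zeta|}2(u-h)^2+\frac\kappa{2B}(u-h)^2\ \ge\ \frac\kappa{B^3}\,\xi\,(u-h).$$

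The expectation of the left side is at most $(B+C_0)\varepsilon$, because $\tau/B$ is a test and $f\in K$. So for every $\xi$, some $u\in K$ satisfies
$$\langle\xi,u-h\rangle\le C_\sigma\varepsilon,\qquad C_\sigma=B^3(B+C_0)/\kappa.$$
Both $K$ and $[-1,1]^{\mathcal X}$ are compact and convex. By the minimax theorem, one $u\in K$ satisfies this for all $\xi$. For that $u$, we have $\|u-h\|_1\le C_\sigma\varepsilon$. ∎

### D.2 Missing Details from Section 5.2

For a Boolean function $b$, put $h_b=1/4+b/2$. If $b$ is a constant or a coordinate, then $h_b\in K$.

Let $\mathcal S_b$ have CDFs that interpolate linearly through $(0,0)$, $(h_b(x),q)$ and $(1,1)$. Its conditional densities lie in $[\kappa,4]$. Under $\mathcal S_b$, every $f$ satisfies
$$PB(f)-PB(h_b)=\mathbb E\int_{h_b(x)}^{f(x)}(F_x(v)-q)\,dv\ \ge\ \frac\kappa2\|\bar f-h_b\|_2^2.\tag{4}$$

**Proof of Theorem 5.1.** Fix an integer $d\le k/2$. Let $\mu_0$ be uniform on the coordinate functions $x_{d+1},\dots,x_k$. For $1\le l\le d$, let $\mu_l$ be the law of
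$$b=x_lb_1+(1-x_l)b_0,$$
where $b_0$ and $b_1$ are independent draws from $\mu_{l-1}$. Thus $b\sim\mu_d$ equals an independently chosen coordinate on each of the $2^d$ cells defined by $x_1,\dots,x_d$.

**(1) Random trees are near $K$.** Let $\eta=\kappa/1000$. For each Boolean $b$, choose $f_b\in K$ to minimize the mass of
$$E_b=\{x:|f_b(x)-h_b(x)|>\eta\}.$$
Let $e_l=\mathbb E_{b\sim\mu_l}P(E_b)$, so that $e_0=0$.

For $a\in\{3/8,5/6\}$, fix a gate $\sigma_a$ that is within $\eta/2$ of $1/4$ on $[0,a-1/20]$ and within $\eta/2$ of $3/4$ on $[a+1/20,1]$. Given $b_0$ and $b_1$, use Lemma 5.2 to choose $u_1,u_0,u\in K$ within $L^1$ distance $C\varepsilon$ of
$$\sigma_{5/6}\Big(\frac{f_{b_1}+2x_l}3\Big),\qquad\sigma_{5/6}\Big(\frac{f_{b_0}+2(1-x_l)}3\Big),\qquad\sigma_{3/8}\Big(\frac{u_0+u_1}2\Big),$$
respectively. Outside a set of mass $6C\varepsilon/\eta$, all three approximations are accurate to $\eta/2$. Consider a point outside that set and outside
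$$(E_{b_1}\cap\{x_l=1\})\cup(E_{b_0}\cap\{x_l=0\}).\tag{5}$$

If $x_l=0$, the input to the first gate is at most $1/3$. If $x_l=1$, it is within $\eta/3$ of $3/4+b_1/6$. So $u_1$ is within $\eta$ of $h_{x_lb_1}$. Likewise, $u_0$ is within $\eta$ of $h_{(1-x_l)b_0}$. Their average is within $\eta$ of $1/4+b/4$, so $u$ is within $\eta$ of $h_b$.

Since $b_0$ and $b_1$ have the same law, the expected mass of (5) is exactly $e_{l-1}$. After enlarging $C$, we get $e_l\le e_{l-1}+C\varepsilon$.

Take $d=\lfloor\min(k/2,c/\varepsilon)\rfloor$ with $c$ small. Averaging Lemma 5.1 over $b\sim\mu_d$ gives
$$\mathbb E_b\big[\min(PB+\Omega)-PB(h_b)\big]\le C_0\varepsilon+\eta+Cd\varepsilon\le\kappa/400.\tag{6}$$

**(2) Random trees are hard to learn.** Let $m=\ln(k/4)/\ln(4/\kappa)$, and suppose $n\le2^{d-1}m$. Then at least half of the cells receive at most $m$ examples.

Consider such a cell, and let $\pi$ be the posterior distribution of its chosen coordinate. Each example in the cell changes a likelihood ratio by a factor of at most $4/\kappa$. Hence
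$$\max_i\pi_i\le(4/\kappa)^m/(k-d)\le1/2.$$
The posterior mean of $b(x)$ is $\sum_i\pi_ix_i$. Its posterior variance, averaged over $x$ in the cell, is therefore $(1-\sum_i\pi_i^2)/4\ge1/8$.

By (4), every estimator has
$$\mathbb E[PB(\hat f)-PB(h_b)]\ge\frac\kappa2\cdot\frac14\cdot\frac18\cdot\frac12=\frac\kappa{128}.$$
This exceeds $\kappa/400+\kappa/2000$. Comparing with (6) gives $n(\Omega,P)>2^{d-1}m$, which proves the theorem. ∎

### D.3 Missing Details from Section 5.3

**Proof of Lemma 5.3.** Entropies are in bits, and $H_2$ is the binary entropy function. We write $b|_A$ for the restriction of $b$ to $A$. We write $A_p$ for a random subset that keeps each point of $A$ independently with probability $p$. In an expression such as $\mathbb E\,H(b|_{A_p})$, the expectation is over that subset.

Set $\gamma=\beta/3$, $t=\lceil7/\gamma\rceil$ and $\ell=\lceil40t/\gamma\rceil$. Assume $\gamma k\ge2t$.

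**(1) A stationary distribution.** Given a distribution $\mu$ on $\mathcal A$, draw the following independently:

- a uniform tuple of coordinates $I\in[k]^\ell$;
- a fair bit $\omega$;
- functions $b_{z,i}\sim\mu$, for $z\in\{0,1\}^\ell$ and $1\le i\le20$.

Define
$$\phi(x)=\omega\oplus b_{x_I,1}(x)\oplus\dots\oplus b_{x_I,20}(x).$$

This is a formula in members of $\mathcal A$ that uses negations and at most $M$ AND gates, where $M$ depends only on $\beta$. Replacing the gates one at a time shows that $\phi$ is within distance $M\eta$ of a member of $\mathcal A$. Fix one such member $R(\phi)$ for each possible $\phi$. Choose $\eta$ so small that $2M\eta\le1/2$ and $H_2(2M\eta)\le0.01$.

The map from $\mu$ to the law of $R(\phi)$ is a continuous self-map of a simplex. By Brouwer's theorem it has a fixed point. Fix this $\mu$, and let $b=R(\phi)\sim\mu$.

Let $X_0$ be the set of $x$ with $\Pr[b(x)\ne\phi(x)]\le2M\eta$. Markov's inequality gives $|X_0|\ge2^{k-1}$. The values of $b$ and the disagreement indicators together determine the values of $\phi$. Hence
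$$H(b|_A)\ge H(\phi|_A)-0.01|A|\qquad\text{for all }A\subseteq X_0.\tag{7}$$

**(2) Hard sets.** Call $A$ *$p$-hard* if
$$\mathbb E\,H(b|_{D_p})\ge0.9\,p|D|\qquad\text{for every }D\subseteq A.$$
Differentiating in the sampling probability gives
$$\frac{d}{dp}\mathbb E\,H(b|_{D_p})=\sum_{x\in D}\mathbb E\,H\big(b(x)\bigm|b|_{(D\setminus\{x\})_p}\big).\tag{8}$$
Each summand lies in $[0,1]$ and is nonincreasing in $p$. So $\mathbb E\,H(b|_{D_p})$ is concave in $p$, and a $p$-hard set is also hard at every smaller rate.

Each $\phi(x)$ is a fair bit, so (7) gives $H(b(x))\ge0.99$ on $X_0$. Counting only samples of size one, we get
$$\mathbb E\,H(b|_{D_p})\ge0.99\,p|D|(1-p|D|)\qquad\text{for }D\subseteq X_0.$$
Thus every $A\subseteq X_0$ with $p|A|\le1/20$ is $p$-hard.

**(3) Exclusive-or restores entropy.** Let $A$ be $p$-hard, let $p'=p/100$, and let $\chi$ be the exclusive-or of 20 independent draws from $\mu$. We claim that
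$$\mathbb E\,H(\chi|_{D_{p'}})\ge0.98\,p'|D|\qquad\text{for every }D\subseteq A.\tag{9}$$

For nonempty $D\subseteq A$, the derivative (8) at $p/2$ is at least $0.8|D|$. Otherwise its integral over $[0,p]$ would be less than $0.9p|D|$. So some summand at $p/2$ is at least $0.8$.

Starting from $D=A$, put such a point last, remove it, and repeat. This orders $A$ so that each $b(x)$ has expected conditional entropy at least $0.8$, given the values of $b$ on a rate-$p/2$ sample of the predecessors of $x$.

Fix $x$. Let $\pi$ be the probability that a rate-$p'$ sample of its predecessors leaves conditional entropy below $1/2$. The union of 50 independent such samples has rate at most $p/2$, and further conditioning cannot increase entropy. Therefore
$$0.8\le\tfrac12+\tfrac12(1-\pi)^{50},$$
which gives $\pi\le0.011$.

Now fix a sample $T$ of predecessors with $H(b(x)\mid b|_T)\ge1/2$. Put $m=\mathbb E[(-1)^{b(x)}\mid b|_T]$. We use the standard inequalities
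$$1-m^2\le H_2\big(\tfrac{1+m}2\big)\le\sqrt{1-m^2}.$$
The upper bound and Jensen's inequality give $\mathbb E\,m^2\le3/4$.

Given all 20 draws on $T$, the conditional mean of $(-1)^{\chi(x)}$ is a product of 20 independent copies of $m$. The lower bound therefore gives
$$H(\chi(x)\mid\chi|_T)\ge1-(3/4)^{20}\ge0.996.$$
Restricting the predecessors to $D$ only increases this entropy. Since $0.989\cdot0.996>0.98$, the chain rule proves (9).

**(4) Joining cells.** Let $A\subseteq X_0$. Suppose that, with probability at least $0.95$ over $I$, every cell $A\cap\{x:x_I=z\}$ is $p$-hard. We claim that $A$ is $p'$-hard, where $p'=p/100$.

Given $I$ and $\omega$, the restrictions of $\phi$ to different cells are independent. Each is distributed as the restriction of $\omega\oplus\chi$. Conditioning does not increase entropy, so (9) gives
$$\mathbb E\,H(\phi|_{D_{p'}})\ge0.95\cdot0.98\,p'|D|\qquad\text{for every }D\subseteq A.$$
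By (7), $\mathbb E\,H(b|_{D_{p'}})\ge0.92\,p'|D|$, which proves the claim.

**(5) Induction over subcubes.** Let $d_0=\lceil\gamma k\rceil$ and $p_i=2^{-d_0}100^{-i}/20$. We show that $X_0\cap Q$ is $p_i$-hard for every subcube $Q$ of dimension at most $d_0+it$.

Step (2) gives the case $i=0$. For $i\ge1$, since hardness persists at smaller rates, we may assume that $Q$ has dimension greater than $d_0+(i-1)t$.

Reveal the entries of $I$ in order. Until $t$ distinct free coordinates of $Q$ have appeared, each entry is a new free coordinate with probability at least $(d_0-t)/k\ge\gamma/2$. The expected waiting time for $t$ of them is at most $2t/\gamma\le\ell/20$.

So with probability at least $0.95$, the tuple $I$ cuts $Q$ into subcubes of dimension at most $d_0+(i-1)t$. Step (4) completes the induction.

Take $i=\lceil k/t\rceil$ and use $100<2^7$. Then $X_0$ is $p$-hard for some $p\ge2^{-2\gamma k}/4000$. For large $k$, this gives
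$$0.4\,p|X_0|\ge2^{(1-\beta)k}.$$

**(6) Prediction.** Let $e_x=\Pr[\hat b(x)\ne b(x)]$. Every fixed set $T$ satisfies
$$H(b|_T)\le I(\hat b;b)+\sum_{x\in T}H_2(e_x).$$
Averaging over $T=(X_0)_p$ shows that the mean of $H_2(e_x)$ on $X_0$ is at least $0.9-0.4=1/2$. Since $H_2$ is concave and $H_2(0.1)<1/2$, the mean of $e_x$ on $X_0$ is at least $0.1$. As $X_0$ contains at least half of the cube, $\mathbb E\|\hat b-b\|_1\ge1/20$. ∎

**Proof of Theorem 5.2.** Take $\eta$ and $k_0$ from Lemma 5.3. Put $\nu=\min(\eta/10,\kappa/4000)$ and
$$\mathcal A=\{b:\mathrm{dist}(h_b,K)\le\nu\}.$$
This set contains the constants and the coordinates. It is closed under negation because $1-K=K$. This is the only use of symmetry.

To check the condition on ANDs, take $b_1,b_2\in\mathcal A$. By convexity, some $f\in K$ is within $L^1$ distance $\nu$ of $(h_{b_1}+h_{b_2})/2$. That average equals $3/4$ where $b_1\wedge b_2=1$, and is at most $1/2$ elsewhere.

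Divide $[0.6,0.65]$ into $\lceil3/\nu\rceil$ equal intervals. For one of them, $f$ lies in its interior with probability at most $\nu/3$. Let $\theta$ be the midpoint of this interval, and put $b=\mathbf 1[f>\theta]$. By Markov's inequality, $b$ differs from $b_1\wedge b_2$ on mass at most $10\nu\le\eta$.

For each of the intervals, fix in advance a gate that is within $\nu/3$ of $1/4$ up to its left endpoint, and within $\nu/3$ of $3/4$ from its right endpoint on. The gate $\sigma$ for our interval satisfies $\|\sigma(f)-h_b\|_1\le2\nu/3$.

This finite list of gates depends only on $\beta$ and $q$. So we can choose $\varepsilon_0$ such that $C_\sigma\varepsilon_0\le\nu/3$ for all of them, and such that $C_0\varepsilon_0\le\kappa/4000$. Lemma 5.2 then gives $b\in\mathcal A$. Thus $\mathcal A$ satisfies the hypotheses of Lemma 5.3.

Draw $b$ as in that lemma, and run the estimator of Definition 2.3 on $n=n(\Omega,P)$ examples from $\mathcal S_b$. By Lemma 5.1,
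$$\mathbb E[PB(\hat f)-PB(h_b)]\le\kappa/2000+C_0\varepsilon_0+\nu\le\kappa/1000 .$$

Let $\hat b=\mathbf 1[\hat f>1/2]$. Wherever $\hat b\ne b$, the clipped estimate is at least $1/4$ away from $h_b$. So (4) gives $\mathbb E\|\hat b-b\|_1\le32/1000<1/20$.

The sampled features are independent of $b$, and the scores depend on $b$ only through its values at those $n$ features. Hence $I(\hat b;b)\le n$. Lemma 5.3 now gives $n>2^{(1-\beta)k}$. ∎

**Proof of Corollary 5.1.** The penalty of the class $\mathcal H$ is symmetric. First-order optimality gives $\langle r_f,g\rangle=0$ for every minimizer $f$ and every $g\in\mathcal G^+$.

Take $\varepsilon_0$ from Theorem 5.2 with $\beta=0.005$. If the corollary failed, this penalty would be weakly $\varepsilon_0$-multivalid, and so $n(\Omega,P)\ge2^{0.995k}$.

On the other hand, the clipped class $\{\bar f:f\in\mathcal H\}$ has pseudo-dimension at most $\dim\mathcal H$, and clipping does not increase pinball loss. A bounded class of pseudo-dimension $D$ can be learned to any fixed excess Lipschitz loss from $O(D)$ examples [8]. Thus $n(\Omega,P)\le C\,2^{0.99k}$, which is a contradiction for large $k$. ∎
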